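# A Short Proof of Exponential Convergence for the Local Consensus ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the theorem of Matsuka and Chung that the local consensus alternating direction method of multipliers (LC-ADMM) converges exponentially. As in their theorem, the problem is feasible, it may include local affine equality constraints, and its objective is strongly convex with a Lipschitz continuous subdifferential. Up to a reflection, each iteration multiplies the error by a symmetric matrix. This matrix lies, in the semidefinite order, between the matrices of two quadratic objectives, and both of those are strict contractions on the subspace that contains the error. The argument needs no descent inequality and no auxiliary parameter. It also gives the best one-step contraction factor for this class of objectives, in the norm of the original theorem, for every network and every penalty parameter.**

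***Index Terms*—ADMM, distributed optimization, exponential convergence, multiagent systems.**

## I. Introduction

In many estimation problems on networks, the cost of each agent involves only a few of the unknowns. The LC-ADMM of Matsuka and Chung [1], which builds on [2], lets each agent store just those unknowns and reconcile them with its neighbors. The main theoretical guarantee for the method is [1, Theorem 3]: the iterates converge exponentially if the objective is strongly convex and its subdifferential is Lipschitz continuous.

The proof in [1] has two parts. The first shows that a weighted squared error decreases by a certain amount. The second bounds the error by a multiple of that amount, using a parametrized Young inequality and singular value estimates for the blocks of the constraint matrix. Here we replace both parts by one identity and one comparison of symmetric matrices. We treat only this theorem, and not the separate $o(1/k)$ result of [1] for objectives without strong convexity.

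### A. Related Work

*1) Descent Inequalities:* The two-part argument in [1] follows Shi et al. [3], who adapted the analysis of Deng and Yin [4] to decentralized consensus. Makhdoumi and Ozdaglar [5] use the same strategy for a node-based algorithm. From [3] we take the error norm and the device of selecting the optimal multiplier in a suitable subspace.

*2) Operator Splitting:* Giselsson and Boyd [6] obtain a short proof and tight rates through Douglas–Rachford splitting. They require the matrix acting on the smooth block to have full row rank, which fails for consensus constraints in general. Ma et al. [7] develop the splitting approach for decentralized problems. Ding et al. [8] give a simple treatment of local linear convergence that takes metric subregularity as its hypothesis.

*3) Matrix Recursions:* The closest work is that of Iutzeler et al. [9]. For quadratic costs, they factor the iteration matrix of distributed ADMM into a symmetric matrix and a reflection [9, Eq. (18)]. Our identity (10) is their factorization. They extend it to nonquadratic costs by a perturbation analysis near the solution, which assumes twice differentiability there and yields an asymptotic rate.

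Erseghe [10] bounds the derivatives of the reflected proximal maps in the semidefinite order, without a rank assumption. He expresses a global Lipschitz constant of the iteration as a maximum over a family of matrix products. Averaging the Hessian along a segment is the classical way to analyze gradient descent [11, Sec. 1.4].

Our contribution is to combine these ideas. With an averaged Hessian, the factorization of [9] is exact at every step. Its symmetric factor is monotone in that Hessian, so only two matrices have to be examined.

### B. Summary of Contributions and Article Organization

For feasible problems whose objective is strongly convex with a Lipschitz continuous subdifferential, we obtain the following.

1) Theorem 1 proves [1, Theorem 3] for every penalty parameter and initialization, with no rank condition on the local constraints. Beyond calculus and linear algebra, the proof uses one textbook fact about convex functions, which serves only to show that the objective is differentiable.
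2) Corollary 1 shows that the one-step factor in Theorem 1 cannot be improved over this class of objectives.
3) Corollary 2 bounds that factor in closed form. The bound is at least as good as the constant of [1], after a necessary correction to that constant.

Section II states the problem. Section III proves the theorem and discusses the rate, and Section IV concludes. The Appendix proves Corollary 2, on which Theorem 1 does not depend.

## II. Problem Statement

All spaces are finite dimensional, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\|u\|_G^2=u^\top Gu$, and $\preceq$ is the semidefinite order. The largest and the smallest nonzero singular values are $\sigma_{\max}$ and $\tilde\sigma_{\min}$. If a matrix $T$ maps a subspace $\mathcal S$ into itself, $\|T\|_{\mathcal S}$ is the norm of its restriction to $\mathcal S$.

### A. Local Consensus Problem

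The agents $i\in\mathcal A$ are the vertices of an undirected graph. Agent $i$ is concerned with a subset $\mathcal X^{(i)}$ of the variables $\mathcal X=\{x_s\}$, and the network seeks to solve

$$
\min_{\mathcal X}\ \sum_{i\in\mathcal A}f_i(\mathcal X^{(i)})\quad\text{subject to}\quad D_i\mathcal X^{(i)}=E_i,\quad i\in\mathcal A. \tag{P1}
$$

The local constraints may be absent. Each agent keeps its own copies $x_s^{(i)}$ of its variables. Whenever neighbors $i$ and $j$ both hold $x_s$, we impose $x_s^{(i)}=z_s^{(ij)}$ and $x_s^{(j)}=z_s^{(ij)}$.

Stack the copies in $X$ and the edge variables in $Z$, and let $F(X)$ be the sum of the $f_i$ evaluated at the copies. The problem becomes

$$
\min_{X,Z}\ F(X)\quad\text{subject to}\quad AX+BZ=C, \tag{P2}
$$

where $A=[A_1;A_2;A_3]$, $B=[-I;-I;0]$, and $C=[0;0;C_3]$. The matrices $A_1$ and $A_2$ select the two copies in each consensus constraint, and $A_3X=C_3$ collects the local constraints.

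*Assumption 1 (Variable Connectivity [12]):* For each $x_s$, the agents that hold a copy of $x_s$ induce a connected subgraph.

*Assumption 2 (Objective and Feasibility):* Problem (P2) is feasible, and $F$ is closed, proper, and convex. There are constants $0<m\le L$ such that, whenever $g\in\partial F(X)$ and $g'\in\partial F(X')$,

$$
m\|X-X'\|^2\le\langle X-X',g-g'\rangle,\qquad \|g-g'\|\le L\|X-X'\|. \tag{1}
$$

The inequalities in (1) are Definitions 3 and 2 of [1], respectively.

### B. LC-ADMM Algorithm

Fix $\beta>0$ and let

$$
\mathcal L_\beta(X,Z,W)=F(X)+\langle W,AX+BZ-C\rangle+\tfrac\beta2\|AX+BZ-C\|^2 .
$$

Starting from $(Z_0,W_0)$, the LC-ADMM computes

$$
\begin{aligned}
X_{k+1}&=\arg\min_X\mathcal L_\beta(X,Z_k,W_k),\\
Z_{k+1}&=\arg\min_Z\mathcal L_\beta(X_{k+1},Z,W_k),\\
W_{k+1}&=W_k+\beta(AX_{k+1}+BZ_{k+1}-C).
\end{aligned}\tag{2}
$$

Split $W=[Y;Y';V]$ according to the blocks of $A$. The initialization used in [1] is $Y_0'=-Y_0$, that is, $B^\top W_0=0$. As in [1], we measure the error of $U=[Z;Y;V]$ with the weight $G=\operatorname{diag}(\beta I,\frac1\beta I,\frac1{2\beta}I)$.

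## III. Convergence Properties of LC-ADMM

### A. Exponential Convergence

The first lemma is the mean value theorem for $\nabla F$.

*Lemma 1 (Averaged Hessian):* Under Assumption 2, $F$ is finite and differentiable everywhere. For any $X$ and $X'$, there is a symmetric matrix $H$ with

$$
\nabla F(X)-\nabla F(X')=H(X-X'),\qquad mI\preceq H\preceq LI. \tag{3}
$$

*Proof:* Taking $X=X'$ in (1) shows that there is at most one subgradient at each point. By [13, Theorem 26.1], a closed proper convex function with this property is differentiable on the interior of its domain, this interior is nonempty, and $\|\nabla F\|\to\infty$ as any of its boundary points is approached. The Lipschitz bound forbids this blowup, so the interior is the whole space.

If $F$ is smooth, (1) gives $mI\preceq\nabla^2F\preceq LI$, and $H=\int_0^1\nabla^2F(X'+t(X-X'))\,dt$ satisfies (3). In general, apply this to mollifications of $F$. Their gradients are averages of translates of $\nabla F$, so they satisfy (1) and converge pointwise to $\nabla F$. Any limit point of the resulting matrices satisfies (3). ■

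Thus $F$ is differentiable and strongly convex. Since $B$ is injective, the iterates are well defined and (P2) has a unique solution $(X_*,Z_*)$. Since the constraints are affine, there is a multiplier $W_*$ with

$$
\nabla F(X_*)+A^\top W_*=0,\qquad B^\top W_*=0,\qquad AX_*+BZ_*=C. \tag{4}
$$

Let $\mathcal S=\operatorname{Im}A+\operatorname{Im}B$, so that $\mathcal S^\perp=\ker A^\top\cap\ker B^\top$. Adding an element of $\mathcal S^\perp$ to $W_*$ preserves (4). We may therefore choose $W_*$ so that $W_0-W_*\in\mathcal S$, and we define $U_*$ from this choice.

Let $Q$ be the orthogonal projector onto $\ker B^\top$. For $H\succ0$, define the symmetric matrices

$$
J_H=\beta A(H+\beta A^\top A)^{-1}A^\top,\qquad T_H=Q-J_H .
$$

Both $I-Q$ and $J_H$ take values in $\mathcal S$, so $T_H$ maps $\mathcal S$ into itself. We write $J_t$ and $T_t$ when $H=tI$, and set

$$
\rho=\max\{\|T_m\|_{\mathcal S},\ \|T_L\|_{\mathcal S}\}. \tag{5}
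$$

*Lemma 2 (Two Extreme Matrices):* We have $\rho<1$, and $\|T_H\|_{\mathcal S}\le\rho$ whenever $mI\preceq H\preceq LI$.

*Proof:* Let $t>0$. The nonzero eigenvalues of $J_t$ are $\beta s^2/(t+\beta s^2)$, where $s$ ranges over the nonzero singular values of $A$. Hence $0\preceq J_t\prec I$, and every unit vector $v\in\mathcal S$ satisfies

$$
-1<\langle v,T_tv\rangle=\|Qv\|^2-\langle v,J_tv\rangle\le1 .
$$

Equality on the right would require $B^\top v=0$ and $A^\top v=0$, that is, $v\in\mathcal S^\perp$, which is impossible. So the eigenvalues of $T_t$ on $\mathcal S$ lie in $(-1,1)$, and $\rho<1$.

Inversion reverses the order of positive definite matrices, so $T_m\preceq T_H\preceq T_L$. Therefore $-\rho I\preceq T_H\preceq\rho I$ on $\mathcal S$. ■

*Theorem 1 (Exponential Convergence of LC-ADMM):* Suppose that Assumption 2 holds, let $\beta>0$, and let $\rho<1$ be given by (5). For every initialization and every $k\ge1$, and also for $k=0$ if $B^\top W_0=0$,

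$$
\|U_{k+1}-U_*\|_G\le\rho\,\|U_k-U_*\|_G,\qquad
\|X_{k+1}-X_*\|^2\le\frac1{2m}\|U_k-U_*\|_G^2. \tag{6}
$$

In particular, $U_k\to U_*$ and $X_k\to X_*$ exponentially. If Assumption 1 also holds, each agent's block of $X_*$ is the corresponding part of the solution of (P1).

*Proof:* Define the errors

$$
x_k=X_k-X_*,\quad z_k=B(Z_k-Z_*),\quad w_k=(W_k-W_*)/\beta,\quad e_k=w_k+z_k .
$$

Let $H$ be the matrix of Lemma 1 for the points $X_{k+1}$ and $X_*$. Subtracting (4) from the optimality conditions of the two minimizations in (2), and using the multiplier update, gives

$$
(H+\beta A^\top A)x_{k+1}=-\beta A^\top e_k, \tag{7}
$$

$$
B^\top w_{k+1}=0, \tag{8}
$$

$$
w_{k+1}-z_{k+1}=w_k+Ax_{k+1}. \tag{9}
$$

Since $w_0\in\mathcal S$, (9) shows that every $w_k$, and hence every $e_k$, lies in $\mathcal S$.

For the stated values of $k$, we have $w_k\in\ker B^\top$ by (8) or by the initialization, while $z_k\in\operatorname{Im}B$. So $w_k=Qe_k$. By (7), $Ax_{k+1}=-J_He_k$. Equation (9) now reads

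$$
w_{k+1}-z_{k+1}=T_He_k. \tag{10}
$$

The vectors $w_{k+1}$ and $z_{k+1}$ are orthogonal, so their sum and their difference have the same length. By Lemma 2,

$$
\|e_{k+1}\|=\|T_He_k\|\le\rho\|e_k\|.
$$

This is the first inequality in (6), because $Y_k'-Y_*'=-(Y_k-Y_*)$ gives $\|U_k-U_*\|_G^2=\frac\beta2\|e_k\|^2$. For the second, take the inner product of (7) with $x_{k+1}$:

$$
m\|x_{k+1}\|^2\le-\beta\langle Ax_{k+1},Ax_{k+1}+e_k\rangle\le\tfrac\beta4\|e_k\|^2 .
$$

Finally, under Assumption 1 the consensus constraints force all copies of each variable to agree. The feasible points of (P1) and (P2) then correspond one to one, with equal objective values, which proves the last claim. ■

*Remark 1:* The theorem in [1] is described as allowing nondifferentiable objectives. We have assumed exactly the subdifferential conditions used there, and Lemma 1 shows that they force differentiability. No case has been lost.

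### B. Convergence Rate

The only estimate used to obtain the contraction was $\|T_He_k\|\le\rho\|e_k\|$, and it can hold with equality.

*Corollary 1 (Best One-Step Factor):* Fix feasible constraints, $\beta>0$, and $0<m\le L$. For one of the objectives $\frac m2\|X\|^2$ and $\frac L2\|X\|^2$, there is an initialization with $B^\top W_0=0$ such that $\|U_1-U_*\|_G=\rho\|U_0-U_*\|_G$ and $U_0\ne U_*$.

*Proof:* Choose $t\in\{m,L\}$ and a unit vector $v\in\mathcal S$ with $\|T_tv\|=\rho$, and let $F(X)=\frac t2\|X\|^2$. Take any $W_*$ satisfying (4). Set $W_0=W_*+\beta Qv$, and choose $Z_0$ with $B(Z_0-Z_*)=(I-Q)v$. Then $W_0-W_*\in\mathcal S$, $B^\top W_0=0$, and $e_0=v$. Equation (10) holds with $H=tI$, so $\|e_1\|=\rho$. ■

This statement concerns a single step. The asymptotic rate of a given instance can be better; see [9].

To compare $\rho$ with the constant of [1], suppose that at least one variable is shared across an edge, and define

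$$
\overline M=A_1+A_2,\quad \underline M=A_1-A_2,\quad M=[\underline M;A_3],\quad
\bar\sigma=\sigma_{\max}(\overline M),\quad \sigma=\tilde\sigma_{\min}(M).
$$

*Corollary 2 (Closed-Form Rate):* We have $\rho^2\le1/(1+\hat c)$, where, for every $\mu>1$,

$$
\hat c=\min\left\{\frac{4m}{\beta\bar\sigma^2},\ \frac{\sigma^2}{\bar\sigma^2+L/\beta}\right\}
\ \ge\ c=\min\left\{\frac{(\mu-1)\sigma^2}{\mu\bar\sigma^2},\ \frac{m}{\frac\beta4\bar\sigma^2+\frac\mu\beta L^2\sigma^{-2}}\right\}. \tag{11}
$$

*Proof:* See the Appendix. ■

*Remark 2:* The number $c$ is the constant in [1, Eq. (35)], except that $\tilde\sigma_{\min}(\underline M)$ is printed there in place of $\sigma$. The two agree when there are no local constraints, and the estimate [1, Eq. (52)] does use the stacked matrix.

The correction is necessary. Let two agents share one scalar, and impose the local constraint $\varepsilon x^{(1)}=0$ with $\varepsilon>0$. Then $\mathcal S=\mathbb R^3$, and $v=[0;0;1]$ gives $\rho\ge\langle v,T_mv\rangle\ge1-\beta\varepsilon^2/m$. By Corollary 1, the worst one-step factor tends to $1$ as $\varepsilon\to0$, whereas the printed constant does not depend on $\varepsilon$.

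## IV. Conclusion

For a feasible problem with a strongly convex objective and a Lipschitz continuous subdifferential, an LC-ADMM step acts on the error as a symmetric matrix followed by a reflection. Comparing that matrix with its two extreme values proves exponential convergence and identifies the best one-step factor over the class. The network structure is needed only to express the result in the variables of [1], to identify the limit with the solution of (P1), and to estimate the factor in closed form.

## Appendix A

*Proof of Corollary 2:* Let $P=I-Q=\frac12BB^\top$, and define

$$
K=A^\top PA=\tfrac12\overline M^\top\overline M,\qquad
N=A^\top QA=\tfrac12\underline M^\top\underline M+A_3^\top A_3 .
$$

Then $\|K\|=\bar\sigma^2/2$. The matrix $N$ dominates $\frac12M^\top M$ and has the same kernel, so its nonzero eigenvalues are at least $\sigma^2/2$.

Let $t\in\{m,L\}$, and let $T_tv=\lambda v$ with $0\ne v\in\mathcal S$ and $\lambda\ne0$. By Lemma 2, $|\lambda|<1$. It suffices to show that $(1-\lambda^2)/\lambda^2\ge\hat c$.

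Put $\tau=t/\beta$ and $x=(\tau I+A^\top A)^{-1}A^\top v$, so that $Qv-Ax=\lambda v$. Applying $P$ and $Q$ gives $Pv=-PAx/\lambda$ and $Qv=QAx/(1-\lambda)$. In particular, $x\ne0$. Substituting into $(\tau I+K+N)x=A^\top v$ yields

$$
Rx=\frac{\lambda}{1-\lambda}Nx,\qquad R=\tau I+\frac{1+\lambda}{\lambda}K. \tag{12}
$$

If $\lambda<0$, then (12) gives $\langle x,Rx\rangle\le0$, so $(1-|\lambda|)/|\lambda|\ge2\tau/\bar\sigma^2$. Multiplying by $(1+|\lambda|)/|\lambda|\ge2$, we get

$$
\frac{1-\lambda^2}{\lambda^2}\ge\frac{4\tau}{\bar\sigma^2}\ge\hat c .
$$

If $\lambda>0$, then $R\succ0$. By (12), $N^{1/2}x$ is a nonzero vector in $\operatorname{Im}N$, and it is an eigenvector of $N^{1/2}R^{-1}N^{1/2}\succeq N/\|R\|$ with eigenvalue $(1-\lambda)/\lambda$. Hence $(1-\lambda)/\lambda\ge\sigma^2/(2\|R\|)$. Multiplying by $(1+\lambda)/\lambda$, we get

$$
\frac{1-\lambda^2}{\lambda^2}\ge\frac{\sigma^2}{\bar\sigma^2+2\tau\lambda/(1+\lambda)}\ge\frac{\sigma^2}{\bar\sigma^2+\tau}\ge\hat c .
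$$

It remains to compare $\hat c$ with $c$. The definition of $c$ and the inequality $m\le L$ give

$$
\frac{\beta\bar\sigma^2}{4m}\le\frac1c,\qquad
\frac{\bar\sigma^2}{\sigma^2}\le\frac{\mu-1}{\mu c},\qquad
\frac{L}{\beta\sigma^2}\le\frac{L^2}{m\beta\sigma^2}\le\frac1{\mu c}.
$$

The first inequality and the sum of the other two show that $1/\hat c\le1/c$. ■
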